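# Loss Functions and Axioms for Peer Review with Incomplete and Subjective Reviews

Claude

*Autonomous unpublished manuscript*

## Abstract

Reviewers who agree on the merits of a paper can still recommend opposite decisions, because they weigh the review criteria differently. Noothigattu, Shah and Procaccia proposed learning one community mapping from criteria scores to recommendations. They proved that among the $L(p,q)$ losses, only $L(1,1)$ yields consensus, efficiency and strategyproofness. Their theorem assumes that everyone reviews every paper and that all reviewers agree on all criteria scores. We remove both assumptions, let reviewers misreport criteria scores as well as recommendations, and allow any convex loss that is summed over reviewers. We show that the three axioms hold if and only if the loss is an *envelope loss*, which charges a function for violating any inequality that a reviewer's reports imply through monotonicity. Exactly one of the resulting methods extends $L(1,1)$ aggregation from the original setting, and it has a closed form. In the original setting, we also extend the characterization to all even convex functions of the residuals, and show that efficiency is redundant.

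## 1 Introduction

A review form asks for scores on several criteria and then for an overall recommendation, and it leaves the passage from the former to the latter to the reviewer. The resulting variation is known as *commensuration bias* (Lee, 2015). Noothigattu et al. (2021) counter it by fitting a single monotonic function to all reviews, and they choose the loss for this fit axiomatically. Their main theorem says that $L(p,q)$ aggregation, for $p,q\in[1,\infty]$, satisfies consensus, efficiency and strategyproofness exactly when $p=q=1$.

That theorem concerns an idealized conference, in which reviews are *complete* (everyone reviews everything) and criteria scores are *objective* (all reviewers give a paper the same ones). Barceló et al. (2022) drop objectivity and study the final scores of the papers. They find that all three axioms fail for all finite $p$ and $q$. They recover versions of consensus and efficiency but not strategyproofness, and they ask whether the method can be modified to behave better. More recently, Kitch and Shah (2026) study the same learning problem statistically rather than axiomatically. We therefore ask:

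> When each reviewer sees a few papers and scores them subjectively, which loss functions, if any, satisfy the three axioms?

Our main result answers this question for all convex losses, with the axioms imposed on the learned mapping, as they are by Noothigattu et al. A reviewer who recommends $7$ at some score vector has also told us that she would recommend at least $7$ at every better vector, and at most $7$ at every worse one. The axioms hold *if and only if* the loss counts these implied opinions at the same weight as explicit ones, and penalizes each by a generalized absolute error. In particular, once two score vectors are comparable, no convex loss that evaluates the function only at the reviewed vectors will do. The simplest loss that works gives the *envelope median*. Under this method no misreport brings the learned function closer to a reviewer's opinion at even one of her score vectors.

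Our second result keeps the setting and axioms of Noothigattu et al. Among all even convex functions of a reviewer's residuals, consensus and strategyproofness already single out the weighted $L_1$ norms.

Several ingredients have precedents. The incentive properties of medians go back to Moulin (1980), and Kim and Roush (1984) characterize coordinatewise medians in the plane. Dekel et al. (2010) show that regression with absolute loss is group strategyproof when each agent holds one point with public features, and manipulable when agents hold several. Farhadkhani et al. (2021) obtain strategyproofness guarantees from coordinatewise penalties that bound each user's pull. Laraki and Varloot (2023) use proxy votes for candidates that a voter did not grade. Lower and upper envelopes are familiar from monotone classification (Lievens et al., 2008), and charging the distance to the nearest completion of imprecise data is the approach of Hüllermeier (2014). The one-dimensional losses we obtain are relatives of the scoring functions for quantiles (Thomson, 1979; Gneiting, 2011), and Fissler and Ziegel (2016) prove separability of scores for vectors of quantiles. Those results start from the statistic to be elicited, whereas here the statistic, the separability and the envelopes all follow from the axioms.

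## 2 Our Framework

Let $\mathbb X\subset\mathbb R^d$ be any finite set of criteria score vectors, such as $\{1,\dots,10\}^5$, ordered coordinatewise. As in Noothigattu et al. (2021), recommendations are real numbers, and
$$\mathcal F=\{f:\mathbb X\to\mathbb R \mid x\le z\Rightarrow f(x)\le f(z)\}.$$
This is a closed convex cone. Its interior $\mathcal F^\circ$ consists of the strictly monotonic functions, such as the sum of the coordinates.

Each reviewer handles $k\ge2$ papers. Her *report* is a list $D=((x_1,y_1),\dots,(x_k,y_k))$ of criteria scores and recommendations, in which pairs may repeat. A function $f$ *fits* $D$ if $f(x_j)=y_j$ for all $j$. Every report, truthful or not, must be fitted by some $f\in\mathcal F$. We write $[x,y]$ for the report that repeats $(x,y)$, and $[x,y;z,y']$ for the report consisting of $(x,y)$ and $k-1$ copies of $(z,y')$.

A *profile* is a list $(D_1,\dots,D_n)$ of reports. An aggregation method maps each profile, for each $n$, to a function $\widehat f\in\mathcal F$. The names of the papers play no role, just as they play none in the $L(p,q)$ loss, so the assignment of papers to reviewers is arbitrary.

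The *envelopes* of a report are the monotonic functions
$$\ell_D(x)=\max\{y_j: x_j\le x\},\qquad u_D(x)=\min\{y_j:x_j\ge x\},$$
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. A function $f\in\mathcal F$ fits $D$ if and only if $\ell_D\le f\le u_D$. At a reviewed vector $x_j$, both envelopes equal $y_j$. We abbreviate the envelopes of $D_i$ as $\ell_i$ and $u_i$.

### 2.1 Loss Functions

A *convex loss* is a function $L(f,D)\ge0$ that is continuous and convex in $f\in\mathcal F$, and is zero exactly when $f$ fits $D$. Its dependence on $D$ is otherwise unrestricted. The method of *$L$ aggregation* returns
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{i=1}^n L(f,D_i),\tag{1}$$
with ties broken by minimizing $\sum_{x\in\mathbb X}f(x)^2$. It is *well defined* if the minimum in (1) is attained for every profile. For finite $q$, the choice $L(f,D)=\|(y_j-f(x_j))_j\|_p^q$ gives $L(p,q)$ aggregation. (Noothigattu et al. take the tie-breaking norm over the reviews instead of over $\mathbb X$. For the losses defined next, this gives the same values at all reviewed vectors.)

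For each $x\in\mathbb X$, let $\alpha_x,\beta_x:\mathbb R\to(0,\infty)$ be right-continuous, with $\alpha_x$ nonincreasing and $\beta_x$ nondecreasing. We call such functions *weights*. Suppose that
$$\kappa(t)=\alpha_x(t)/\beta_x(t)\quad\text{does not depend on }x.\tag{2}$$
The corresponding *envelope loss* is $L(f,D)=\sum_{x\in\mathbb X}E_x(f(x),D)$, where
$$E_x(t,D)=\begin{cases}\int_t^{\ell_D(x)}\alpha_x(s)\,ds & \text{if } t<\ell_D(x),\\ 0&\text{if }\ell_D(x)\le t\le u_D(x),\\ \int_{u_D(x)}^t\beta_x(s)\,ds&\text{if } t>u_D(x).\end{cases}\tag{3}$$
This is a convex loss. When all weights are $1$, it adds up the distances from $f(x)$ to the intervals $[\ell_D(x),u_D(x)]$. We will see that (1) then returns the *envelope median*
$$\widehat f(x)=\operatorname{median}\big(\ell_1(x),\dots,\ell_n(x),\,u_1(x),\dots,u_n(x),\,0\big).\tag{4}$$
Other choices of $\kappa$ replace the median by a quantile, which may vary along the recommendation scale.

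### 2.2 Axiomatic Properties

We use the axioms of Noothigattu et al. (2021), now required on all profiles.

**Axiom 1 (Consensus).** If every report contains $(x,r)$, then $\widehat f(x)=r$.

**Axiom 2 (Efficiency).** Suppose that each $D_i$ contains pairs $(x,y_i)$ and $(z,y_i')$, and that $y_i\ge y'_{\pi(i)}$ for some permutation $\pi$ and all $i$. Then $\widehat f(x)\ge\widehat f(z)$.

These mild formulations make our negative result stronger. Our positive result gives versions that also apply to vectors that few reviewers have seen.

A reviewer whose true report is $D$ evaluates a mapping by the cost
$$c(f,D)=\sum_{j=1}^k(f(x_j)-y_j)^2.$$

**Axiom 3 (Strategyproofness).** If replacing $D_i$ by any other report changes the outcome from $\widehat f$ to $\widehat g$, then $c(\widehat f,D_i)\le c(\widehat g,D_i)$.

Subjective criteria scores are private, so a misreport may alter them too, as in Barceló et al. (2022).

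## 3 Main Result

**Theorem 1.** *Let $\mathbb X$ be finite, let $k\ge2$, and let $L$ be a convex loss. Then $L$ aggregation is well defined and satisfies consensus, efficiency and strategyproofness if and only if $L$ is an envelope loss. The 'only if' direction needs only efficiency and strategyproofness, and it holds however ties in (1) are broken.*

The theorem describes a family of losses, but asking for agreement with the original solution leaves a single method.

**Corollary 2.** *The envelope median (4) is the only $L$ aggregation method that satisfies the three axioms and agrees with $L(1,1)$ aggregation, at the reviewed vectors, on complete and objective profiles.*

We begin with the 'if' direction of the theorem.

### 3.1 Envelope Losses Satisfy All Three Axioms

**Lemma 3.** *For an envelope loss, $L$ aggregation is well defined and has the following properties.*

- *(a) If some report contains $(x,r)$, and $\ell_i(x)\le r\le u_i(x)$ for all $i$, then $\widehat f(x)=r$.*
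- *(b) If $\ell_i(x)\ge\ell_{\pi(i)}(z)$ and $u_i(x)\ge u_{\pi(i)}(z)$ for some permutation $\pi$ and all $i$, then $\widehat f(x)\ge\widehat f(z)$.*
- *(c) If reviewer $i$ misreports and obtains $\widehat g$, then $|\widehat f(x)-y|\le|\widehat g(x)-y|$ for every $(x,y)\in D_i$.*

*In particular, it satisfies Axioms 1–3.*

**Proof.** We first minimize at each $x$ separately, ignoring monotonicity. The convex function $t\mapsto\sum_iE_x(t,D_i)$ has right derivative $\beta_x(t)\sigma(t)$, where
$$\sigma(t)=\#\{i:u_i(x)\le t\}-\kappa(t)\,\#\{i:\ell_i(x)>t\}.\tag{5}$$
Its minimizers form the closed, possibly unbounded interval with endpoints
$$m^-=\sup\{t:\sigma(t)<0\},\qquad m^+=\inf\{t:\sigma(t)>0\}.$$
This interval is nonempty, because $\sigma\le0$ far to the left and $\sigma\ge0$ far to the right. Let $\widehat f(x)$ be its point closest to $0$.

By (2), $\widehat f(x)$ is obtained from the $2n$ numbers $\ell_i(x),u_i(x)$ by a rule that does not depend on $x$. The rule is symmetric in the reviewers. It is also nondecreasing in each number, since raising one of them weakly lowers $\sigma$ and hence weakly raises $m^-$ and $m^+$. As the envelopes are monotonic, it follows that $\widehat f\in\mathcal F$. Thus $\widehat f$ solves (1), every solution is a pointwise minimizer, and $\widehat f$ is the solution of least norm. The same two properties of the rule give (b).

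Under the hypothesis of (a), the loss at $x$ is zero at $r$ and positive elsewhere, so $\widehat f(x)=r$.

For (c), put $v=\widehat f(x)$ and $v'=\widehat g(x)$, and let $\widetilde\sigma$ be (5) after the misreport. There is nothing to prove if $v=y$. Suppose that $v<y$ and, for a contradiction, that $v'>v$. At every $t<y$ the truthful report contributes $-\kappa(t)$ to (5), the least possible amount. Hence, for $v<t<\min(v',y)$,
$$0\le\sigma(t)\le\widetilde\sigma(t)\le0.$$
Such a $t$ minimizes both losses at $x$. Tie-breaking prefers $v$ to every point of $(v,t]$, so $v\ge0$. It prefers $v'$ to every point of $[t,v')$, so $v'\le0$. This contradicts $v<v'$, and therefore $v'\le v<y$. The case $v>y$ is symmetric, because at $t\ge y$ the truthful report contributes $1$, the greatest possible amount. ∎

When $\kappa\equiv1$, the quantity $\sigma(t)+n$ counts the envelope values that are at most $t$. Then $m^-$ and $m^+$ are the two middle values, which proves (4). No optimization is needed to compute the envelope median. Moreover, the proof applies unchanged when reviewers have different loads, and (4) defines a monotonic function with properties (a)–(c) on all of $\mathbb R^d$.

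**Proof of Corollary 2, given Theorem 1.** On complete and objective profiles, both (4) and $L(1,1)$ aggregation give each paper the median of its recommendations that is closest to $0$. For uniqueness it suffices to show that $\kappa\equiv1$.

If $\kappa(t)>1$, take $j+1$ reports $[x,t]$ and $j$ reports $[x,t+1]$. For large $j$ we have $\sigma(t)<0$, so $\widehat f(x)>t$, whereas the median is $t$. If $\kappa(t)<1$, exchange the two counts. For large $j$ we get $\widehat f(x)\le t$, whereas the median is $t+1$. ∎

### 3.2 Violation of the Axioms by All Other Losses

An example in the spirit of Dekel et al. (2010) shows what goes wrong. It uses objective scores, and only a recommendation is misreported.

Three papers have scores $o<a<b$. Reviewer 1 has the report $[a,1;b,9]$, two reviewers report $[o,0;a,9]$, and three report $[o,0;b,2]$, with $k=2$. The $L(1,1)$ loss is strictly decreasing in $f(a)$ below $9$ and strictly increasing in $f(b)$ above $2$. The optimum therefore has $f(o)=0$ and $f(a)=f(b)=t$, where $t$ minimizes
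$$|t-1|+3|t-9|+3|t-2|.$$
This gives $t=2$. If reviewer 1 reports $5$ in place of $1$, the same calculation gives $t=5$, and her cost falls from $50$ to $32$.

She gains because the monotonicity constraint binds, which lets her move $f(b)$ by pushing on $f(a)$. We show that a strategyproof loss must prevent such conflicts, and that together with efficiency this forces an envelope loss.

For the rest of this section, fix a convex loss $L$ and any method that selects a minimizer in (1) for every profile. We state four lemmas with their proof ideas, and give the full proofs in Appendix A.

#### 3.2.1 Violation of strategyproofness

Write $\partial_xL(f,D)$ for the right partial derivative with respect to $f(x)$.

**Lemma 4.** *If the method is strategyproof, there are weights $\alpha_x,\beta_x$ such that, for all reports $D$, all $f\in\mathcal F^\circ$ and $t=f(x)$,*
$$-\alpha_x(t)\le\partial_xL(f,D)\le\beta_x(t).$$
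*If $(x,y)\in D$, then the first inequality is an equality when $t<y$, and the second is an equality when $t\ge y$.*

In words, a truthful reviewer pulls on $f(x)$ as hard as any report can. If she did not, we could balance the other reviewers so finely that a harder pull would move the outcome in her favor.

**Lemma 5.** *If the method is strategyproof, there are nondecreasing right-continuous functions $\gamma_x(\cdot,D)$ and constants $C(D)$ such that, for all $f\in\mathcal F$,*
$$L(f,D)=C(D)+\sum_{x\in\mathbb X}\int_0^{f(x)}\gamma_x(t,D)\,dt.$$

If one reviewer's loss coupled $f(x)$ with $f(z)$, another reviewer who cares mostly about $x$ could gain by lying about $z$.

A *background* $B$ is a finite collection of reports with positive rational multiplicities. Let $L(f,B)$ and $\gamma_x(t,B)$ be the corresponding sums. The next lemma rules out the conflict seen in the example.

**Lemma 6.** *Suppose that the method is strategyproof. For every background $B$, if $a\le b$ and $\gamma_a(t,B)<0$, then $\gamma_b(t,B)<0$.*

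#### 3.2.2 Violation of efficiency

**Lemma 7.** *If the method is strategyproof and the weights of Lemma 4 fail (2), then the method violates efficiency.*

Different ratios at two vectors amount to different quantiles, and these separate two papers with identical recommendations.

#### 3.2.3 Completing the proof of Theorem 1

Assume efficiency and strategyproofness, so that Lemmas 4–6 and (2) hold. Fix $D$, $x$ and $t$, and evaluate all weights at $t$. We show that $\gamma_x(t,D)$ is the right derivative of (3).

*Case $t<\ell_D(x)$.* There is $(a,y)\in D$ with $a\le x$ and $y>t$. Lemma 4 gives $\gamma_a(t,D)=-\kappa\beta_a$ and $\gamma_x(t,D)\ge-\kappa\beta_x$. Suppose that this inequality is strict. Let $B$ consist of $D$ and $\theta$ copies of $[a,t-1;x,t-1]$, with $\theta$ rational and slightly below $\kappa$. Then
$$\gamma_a(t,B)=(\theta-\kappa)\beta_a<0<\gamma_x(t,D)+\theta\beta_x=\gamma_x(t,B),$$
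contrary to Lemma 6. Hence $\gamma_x(t,D)=-\alpha_x$.

*Case $t\ge u_D(x)$.* There is $(b,y)\in D$ with $x\le b$ and $y\le t$, so $\gamma_b(t,D)=\beta_b$. Suppose that $\gamma_x(t,D)<\beta_x$. Let $B$ consist of $D$ and $\theta$ copies of $[x,t+1;b,t+1]$, with $\theta$ rational and slightly below $1/\kappa$. Then $\gamma_x(t,B)<0<\gamma_b(t,B)$, again contrary to Lemma 6. Hence $\gamma_x(t,D)=\beta_x$.

*Case $\ell_D(x)\le t<u_D(x)$.* By right-continuity we may assume $t>\ell_D(x)$. Choose $h\in\mathcal F^\circ$ with $h(x)=t$, and let $g$ be the pointwise median of $\ell_D$, $h$ and $u_D$. Then $g$ is monotonic, fits $D$, and has $g(x)=t$. Also $g(z)<t$ for $z<x$, and $g(z)>t$ for $z>x$. Small changes to $g(x)$ therefore preserve both monotonicity and fit, so $\gamma_x(t,D)=0$.

By Lemma 5, $L(\cdot,D)$ differs from the envelope loss by a constant. Both vanish at a function that fits $D$, so they are equal. ∎

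## 4 Complete Reviews with Objective Scores

The negative part of Theorem 1 uses profiles and misreports that lie outside the original setting. We now show that the original characterization can also be strengthened without them.

Let all reviewers review the same $m$ papers, whose criteria scores in $\mathbb R^d$, $d\ge2$, are objective and public. Reviewer $i$ reports, and can misreport, only her vector of recommendations $\mathbf y_i\in\mathbb R^m$. Let $\varphi:\mathbb R^m\to[0,\infty)$ be convex, vanish only at $\mathbf 0$, and satisfy $\varphi(-\mathbf v)=\varphi(\mathbf v)$. Consider the method that minimizes $\sum_i\varphi(\mathbf y_i-\mathbf f)$ over the vectors $\mathbf f$ of values of monotonic functions, with ties broken by least $L_2$ norm.

**Theorem 8.** *This method satisfies consensus and strategyproofness, for all $n$ and all criteria scores, if and only if $\varphi(\mathbf v)=\sum_a w_a|v_a|$ for some $w_1,\dots,w_m>0$. In that case it also satisfies efficiency.*

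The proof is in Appendix B. For $\varphi=\|\cdot\|_p^q$ with $q<\infty$ and $m\ge2$, the condition reads $p=q=1$. Noothigattu et al. (2021, Lemma 7) show that every $q\in(1,\infty]$ violates strategyproofness, which covers $q=\infty$. Their main theorem therefore remains true with the efficiency axiom deleted.

## 5 Discussion

With complete and objective reviews, a reviewer's envelopes coincide at every paper, so $L(1,1)$ aggregation and the envelope median cannot be told apart. Theorem 1 shows that it is the envelope median that keeps the axioms outside this setting.

Our guarantees concern the learned mapping. They do not cover the later step in which a paper's corrected reviews are combined into one score. A reviewer who wants to sink a particular paper can still lower its criteria scores. The question of Barceló et al. (2022) is thus answered for the learning step, and its version for final paper scores is not settled here.

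The negative part of Theorem 1 uses convexity and an unbounded recommendation scale, and we do not know whether either can be dropped. We have also not tested the envelope median on review data. It lets each review speak about all comparable score vectors, and the statistical price of doing so would be worth determining.

## References

- P. Barceló, M. Duarte, C. Rojas and T. Steifer. No agreement without loss: Learning and social choice in peer review. arXiv:2211.02144, 2022.
- O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76, 2010.
- S. Farhadkhani, R. Guerraoui and L.-N. Hoang. Strategyproof learning: Building trustworthy user-generated datasets. arXiv:2106.02398, 2021.
- T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.
- T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 2011.
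- E. Hüllermeier. Learning from imprecise and fuzzy observations: Data disambiguation through generalized loss minimization. *International Journal of Approximate Reasoning*, 55, 2014.
- K. H. Kim and F. W. Roush. Nonmanipulability in two dimensions. *Mathematical Social Sciences*, 8, 1984.
- M. Kitch and N. B. Shah. Learning what evaluators value: A reliable approach to modeling evaluator preferences. arXiv:2605.16615, 2026.
- R. Laraki and E. Varloot. Grading and ranking large number of candidates. arXiv:2302.12207, 2023.
- C. J. Lee. Commensuration bias in peer review. *Philosophy of Science*, 82, 2015.
- S. Lievens, B. De Baets and K. Cao-Van. A probabilistic framework for the design of instance-based supervised ranking algorithms in an ordinal setting. *Annals of Operations Research*, 163, 2008.
- H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35, 1980.
- R. Noothigattu, N. B. Shah and A. D. Procaccia. Loss functions, axioms, and peer review. *Journal of Artificial Intelligence Research*, 70, 2021. Numbering follows arXiv:1808.09057.
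- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- W. Thomson. Eliciting production possibilities from a well-informed manager. *Journal of Economic Theory*, 20, 1979.

## Appendix A. Proof of Theorem 1

It remains to prove Lemmas 4–7. Throughout this appendix the method is strategyproof.

### A.1 Two Auxiliary Claims

The first claim lets us freeze all but a few values of $f$. For $g\in\mathcal F$ and $S\subseteq\mathbb X$, define the *slice*
$$Z(g,S)=\{f\in\mathcal F: f=g\text{ outside }S\}.$$

**Claim 1.** *Let $B$ be a background, let $D,D'$ be reports, and let $w>0$ be rational. Suppose that each vector in $S$ is reviewed in $B$, or in both $D$ and $D'$. Then*
$$H=L(\cdot,B)+wL(\cdot,D)\quad\text{and}\quad \widetilde H=L(\cdot,B)+wL(\cdot,D')$$
*have nonempty compact sets of minimizers on $Z=Z(g,S)$. Moreover, some minimizer $f$ of $H$ and some minimizer $\widetilde f$ of $\widetilde H$ satisfy $c(f,D)\le c(\widetilde f,D)$.*

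**Proof.** After scaling, $w$ and all multiplicities are integers. The function $Q=\sum_{x\notin S}L(\cdot,[x,g(x)])$ is nonnegative and vanishes exactly on $Z$.

Consider the profile made of $B$, of $w$ copies of $D$, and of $N\ge1$ copies of each report in $Q$. Let $f_N$ be its outcome, and let $\widetilde f_N$ be the outcome after the $w$ copies of $D$ are replaced by $D'$. Making the replacements one at a time and applying strategyproofness at each step gives
$$c(f_N,D)\le c(\widetilde f_N,D).\tag{6}$$
By optimality,
$$H(f_N)+NQ(f_N)\le H(h)\quad\text{for all }h\in Z.\tag{7}$$

The sublevel sets of $H+Q$ are bounded. To see this, recall that an unbounded closed convex set has a nonzero recession direction, and that all nonempty sublevel sets of a closed proper convex function have the same recession cone (Rockafellar, 1970, Theorems 8.4 and 8.7). Every summand of $H+Q$ is nonnegative, so a recession direction $v$ of a sublevel set of the sum is also one of the zero set of each summand. Thus $v$ vanishes at every reviewed vector. All vectors are reviewed, so $v=0$.

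It follows that $(f_N)$ is bounded and that the minimizers of $H$ on $Z$ form a compact set. By (7) and continuity, every limit point of $(f_N)$ lies in $Z$ and minimizes $H$ there. The same holds for $\widetilde H$ and $(\widetilde f_N)$. Now pass to the limit in (6) along a common subsequence. ∎

The second claim turns a difference in slopes into a difference in outcomes.

**Claim 2.** *Let $h,\widetilde h,\lambda,\mu$ be convex on an interval with interior points $r<t<r'$, and differentiable at $t$. Suppose that $\widetilde h'(t)<h'(t)$, and that $\lambda$ and $\mu$ have the unique minimizers $r$ and $r'$, respectively. Then there are rationals $\xi,\eta>0$ such that the minimizers of $h+\xi\lambda+\eta\mu$ and of $\widetilde h+\xi\lambda+\eta\mu$ form nonempty compact subsets of $[r,t)$ and $(t,r']$, respectively.*

**Proof.** Since $\lambda'(t)>0>\mu'(t)$, there are arbitrarily large rationals $\xi,\eta$ with
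$$-h'(t)<\xi\lambda'(t)+\eta\mu'(t)<-\widetilde h'(t).$$
The first function has positive derivative at $t$. Its left derivative at $r$ is at most $h'(t)+\eta\mu'(t)$, which is negative for large $\eta$. The second function has negative derivative at $t$. Its right derivative at $r'$ is at least $\widetilde h'(t)+\xi\lambda'(t)$, which is positive for large $\xi$. ∎

### A.2 Proof of Lemma 4

Write $\partial_x^-$ for the left partial derivative, and $e_x$ for the indicator function of $x$.

**Claim 3.** *Let $(x,y)\in D$, let $f\in\mathcal F^\circ$, and let $D'$ be any report. If $f(x)\le y$, then $\partial^-_xL(f,D)\le\partial^-_xL(f,D')$. If $f(x)\ge y$, then $\partial_xL(f,D)\ge\partial_xL(f,D')$.*

**Proof.** Identify $Z(f,\{x\})$ with an interval $J$ of values at $x$, and write $L_D$ for the restriction of $L(\cdot,D)$ to $J$. Call an interior point $t$ of $J$ *regular* if $L_D$, $L_{D'}$ and all $L_{[x,r]}$ with rational $r$ are differentiable at $t$. All but countably many interior points are regular.

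Suppose that $L_{D'}'(t)<L_D'(t)$ at a regular $t<y$. Choose rationals $r<t<r'<y$ in the interior of $J$. Apply Claim 2 with
$$h=L_D,\qquad \widetilde h=L_{D'},\qquad \lambda=L_{[x,r]},\qquad\mu=L_{[x,r']}.$$
Take the background of $\xi$ copies of $[x,r]$ and $\eta$ copies of $[x,r']$, and $w=1$. Every minimizer under $D$ is below $t$, and every minimizer under $D'$ lies in $(t,y)$. The other values of the function are fixed, so the latter have strictly smaller cost $c(\cdot,D)$. This contradicts Claim 1. Hence $L_D'(t)\le L_{D'}'(t)$ at all regular $t<y$.

At regular $t>y$ we obtain $L_D'(t)\ge L_{D'}'(t)$ in the same way, choosing $y<r<t<r'$, $h=L_{D'}$ and $\widetilde h=L_D$. Finally, let $t$ tend to $f(x)$ through regular points, from the left for the first assertion and from the right for the second. ∎

**Claim 4.** *The two one-sided partial derivatives of $L(\cdot,[x,t])$ at $x$ take the same values at all $f\in\mathcal F^\circ$ with $f(x)=t$.*

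**Proof.** Let $f$ and $g$ be two such functions. Since $f$ is interior, $f=\theta g+(1-\theta)h$ for some $\theta\in(0,1)$ and some $h\in\mathcal F$ with $h(x)=t$. The loss vanishes at $f$, $g$ and $h$. For small $\varepsilon$ of either sign, convexity gives
$$L(f+\theta\varepsilon e_x,[x,t])\le\theta L(g+\varepsilon e_x,[x,t]).$$
Divide by $\theta|\varepsilon|$ and let $\varepsilon\to0$. The directional derivatives along $e_x$ and $-e_x$ at $f$ are at most those at $g$. Exchanging $f$ and $g$ gives equality. ∎

Let $f\in\mathcal F^\circ$ and $t=f(x)$. By Claim 3, the minimum of $\partial_x^-L(f,D)$ over all reports is attained by every report that contains a pair $(x,y)$ with $y\ge t$. One such report is $[x,t]$, so by Claim 4 the minimum depends only on $t$. Call it $-\bar\alpha_x(t)$. Likewise, the maximum of $\partial_xL(f,D)$ depends only on $t$, and it is attained whenever $(x,y)\in D$ with $y\le t$. Call it $\beta_x(t)$.

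Take $h\in\mathcal F^\circ$ with $h(x)=0$. For large $M$, the function $Mh+se_x$ stays in $\mathcal F^\circ$ as $s$ ranges over any given bounded interval. For $y$ in that interval, $s\mapsto L(Mh+se_x,[x,y])$ is convex and vanishes only at $y$. Its left derivative is $-\bar\alpha_x(s)$ for $s<y$, and its right derivative is $\beta_x(s)$ for $s>y$. Hence $\bar\alpha_x$ is positive and nonincreasing, and $\beta_x$ is positive, nondecreasing and right-continuous.

Set $\alpha_x(t)=\lim_{s\downarrow t}\bar\alpha_x(s)$. The right derivative of a convex function at $t$ is the limit of its left derivatives as $s\downarrow t$, and the lemma follows. ∎

### A.3 Proof of Lemma 5

Fix a report $D$, a function $f\in\mathcal F^\circ$, and distinct $x,z\in\mathbb X$. Let $G(s,t)$ be the loss of $D$ after $f(x)$ and $f(z)$ are replaced by $s$ and $t$. Take an open rectangle $I\times J$ around $(f(x),f(z))$, small enough that its closure stays within $\mathcal F^\circ$.

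**Claim 5.** *For all $t_1,t_2\in J$, the difference $G(s,t_1)-G(s,t_2)$ is constant in $s\in I$.*

**Proof.** The claim says that all mixed differences of $G$ vanish, which is symmetric in $x$ and $z$. We may therefore assume $x\not\le z$.

Suppose that the claim fails. After possibly exchanging $t_1$ and $t_2$, there is $s_0\in I$ at which $\alpha_x$ and $\beta_x$ are continuous, both functions $G(\cdot,t_j)$ are differentiable, and
$$\frac{\partial G}{\partial s}(s_0,t_2)<\frac{\partial G}{\partial s}(s_0,t_1).$$

For $y>\sup I$ and $j=1,2$, let $D_j=[x,y;z,t_j]$. These are valid reports: either $x$ and $z$ are incomparable, or $z<x$ and $t_j<s_0<y$. By Lemma 4, the loss of $D_j$ on the rectangle equals $A(s)+\rho_j(t)$ plus a constant. Here $A$ has slope $-\alpha_x$, and $\rho_j$ has slope $-\alpha_z$ to the left of $t_j$ and slope $\beta_z$ to its right. Neither function depends on $y$.

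The function $G$ is Lipschitz on the rectangle, and $\alpha_z,\beta_z$ are bounded away from zero on $J$. We can thus fix an integer $w$ so large that, for each $s\in I$ and each $j$, the function $t\mapsto G(s,t)+w\rho_j(t)$ has the unique minimizer $t_j$ on $J$.

Choose $r<s_0<r'$ in $I$. On the rectangle, the loss of $[x,r]$ vanishes at $s=r$, and its slope in $s$ depends only on $s$. It is therefore a function $\lambda(s)$ of $s$ alone. Likewise, the loss of $[x,r']$ is a function $\mu(s)$. Apply Claim 2 at $s_0$ with
$$h=G(\cdot,t_1)+wA,\qquad\widetilde h=G(\cdot,t_2)+wA.$$
Let $B$ consist of $D$, of $\xi$ copies of $[x,r]$, and of $\eta$ copies of $[x,r']$. The minimizers of $L(\cdot,B)+wL(\cdot,D_j)$ on the open rectangle form a nonempty compact set $K_j\times\{t_j\}$, where
$$s_1:=\max K_1<s_0<\min K_2=:s_2.$$
These local minimizers are global on $Z(f,\{x,z\})$. There are no others, since the set of global minimizers is convex and meets the open rectangle in a nonempty compact set.

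None of these sets depends on $y$. Passing from any minimizer under $D_1$ to any minimizer under $D_2$ lowers $c(\cdot,D_1)$ by at least
$$(y-s_1)^2-(y-s_2)^2-(k-1)(t_1-t_2)^2.$$
This is positive for large $y$, contrary to Claim 1. ∎

By Claim 5, $\partial_xL(\cdot,D)$ is constant along every segment in $\mathcal F^\circ$ that is parallel to some $e_z$ with $z\ne x$. The set $\{f\in\mathcal F^\circ:f(x)=t\}$ is nonempty, convex and open in its hyperplane, so any two of its points are joined by finitely many such segments. Hence $\partial_xL(f,D)=\gamma_x(f(x),D)$ for some function $\gamma_x(\cdot,D)$. The lines $Mh+se_x$ of Section A.2 show that this function is nondecreasing and right-continuous.

The difference $L(f,D)-\sum_x\int_0^{f(x)}\gamma_x(t,D)\,dt$ is now constant along all axis-parallel segments in $\mathcal F^\circ$. It is therefore constant on $\mathcal F^\circ$ and, by continuity, on $\mathcal F$. ∎

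### A.4 Proof of Lemma 6

Since $\mathbb X$ is finite, it suffices to treat $a<b$ with no vector strictly between them. Suppose that $\gamma_a(t,B)<0\le\gamma_b(t,B)$. By adding $[b,t-1]$ to $B$ with a small multiplicity, we may assume that both inequalities are strict. All weights below are evaluated at $t$.

The background $B$, the report $[a,t-1;b,t-1]$ and the report $[a,t+1;b,t+1]$ have slope pairs $(\gamma_a,\gamma_b)$ with signs $(-,+)$, $(+,+)$ and $(-,-)$. The nonnegative combinations of these pairs include $(0,1)$ and $(-1,0)$, and hence the whole quadrant between them. Combinations with positive rational coefficients are dense among all nonnegative ones. So there is a background $B'$ whose slope pair $(\tau_a,\tau_b)$ satisfies
$$\tau_a<-\beta_a,\qquad \alpha_b-\beta_a<\tau_a+\tau_b<\alpha_a+\alpha_b.\tag{8}$$

Let $g$ equal $t$ on $\{a,b\}$, equal $t+1$ on all other vectors above $a$, and equal $t-1$ elsewhere. It is monotonic because nothing lies strictly between $a$ and $b$. On $Z=Z(g,\{a,b\})$ we compare the reports
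$$D=[a,t-1;b,y]\quad(y>t)\qquad\text{and}\qquad D'=[a,t+1;b,t+1].$$
Let $H$ be the total loss of $B'$ and one of these reports, and let $(\sigma_a,\sigma_b)$ be its slope pair at $t$. This pair is $(\tau_a+\beta_a,\tau_b-\alpha_b)$ under $D$, and $(\tau_a-\alpha_a,\tau_b-\alpha_b)$ under $D'$. In both cases $\sigma_a<0$. By Lemma 5, convexity and $f(a)\le f(b)$, every $f\in Z$ satisfies
$$H(f)-H(g)\ge\sigma_a(f(a)-t)+\sigma_b(f(b)-t)\ge(\sigma_a+\sigma_b)(f(b)-t).\tag{9}$$

Under $D$, (8) gives $\sigma_a+\sigma_b>0$. By (9), every minimizer has $f(b)\le t$, and so $c(f,D)\ge(k-1)(y-t)^2$.

Under $D'$, (8) gives $\sigma_a+\sigma_b<0$. Raising $g(a)$ and $g(b)$ together by a small amount lowers $H$, so every minimizer has $H(f)<H(g)$. By (9), it has $f(b)>t$. These minimizers form a compact set that does not depend on $y$. Hence there are constants $\delta>0$ and $C$ such that, for large $y$, all of them satisfy
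$$c(f,D)\le C+(k-1)(y-t-\delta)^2<(k-1)(y-t)^2.$$
This contradicts Claim 1. ∎

### A.5 Proof of Lemma 7

Suppose that
$$\frac{\alpha_a(t)}{\beta_a(t)}<\frac{j'}{j}<\frac{\alpha_b(t)}{\beta_b(t)}$$
for vectors $a,b$ and positive integers $j,j'$. Let the profile $B$ consist of $j$ copies of $[a,t+1;b,t+1]$ and $j'$ copies of $[a,t-1;b,t-1]$. Every reviewer gives $a$ and $b$ the same recommendation, so efficiency requires $\widehat f(a)\ge\widehat f(b)$. On the other hand, Lemma 4 gives $\gamma_b(t,B)<0<\gamma_a(t,B)$.

The set $U=\{x:\gamma_x(t,B)<0\}$ is closed upward by Lemma 6. By right-continuity, there is $\varepsilon>0$ with $\gamma_x(t+\varepsilon,B)<0$ for all $x\in U$.

Given $f\in\mathcal F$, replace it by $\max(f,t+\varepsilon)$ on $U$ and by $\min(f,t)$ outside $U$. The result is monotonic. In the decomposition of $L(\cdot,B)$ given by Lemma 5, no term increases. The term of $b$ strictly decreases if $f(b)<t+\varepsilon$, and the term of $a$ strictly decreases if $f(a)>t$. Every minimizer therefore has $f(a)\le t<f(b)$, which violates efficiency. ∎

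## Appendix B. Proof of Theorem 8

Suppose first that $\varphi(\mathbf v)=\sum_aw_a|v_a|$. Let $\mathbb X$ be the set of the papers' score vectors. On complete profiles, the loss is the envelope loss in which $\alpha_x=\beta_x$ is the sum of $w_a$ over the papers with score $x$. Lemma 3 gives all three axioms.

Conversely, assume consensus and strategyproofness. Take pairwise incomparable scores, so that reports and outcomes range over $\mathbb R^m$. Since $\varphi$ is convex and vanishes only at $\mathbf 0$, its sublevel sets are bounded. We proceed in three steps.

*Step 1: every minimizer respects consensus.* Suppose that all reviewers give paper $b$ the recommendation $r$, and let $K$ be the set of minimizers. Adding $M$ to all recommendations for $b$ translates $K$ by $M\mathbf e_b$. Let $\mathbf f^M+M\mathbf e_b$ be the new outcome. Consensus gives $f^M_b=r$. Tie-breaking gives, for every $\mathbf f\in K$,
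$$\|\mathbf f^M\|_2^2+2Mr\le\|\mathbf f\|_2^2+2Mf_b.$$
Thus $2M(r-f_b)\le\|\mathbf f\|_2^2$ for all real $M$, and so $f_b=r$.

*Step 2: $\varphi$ is an absolute value on each axis.* Fix a paper $a$ and put $\psi(s)=\varphi(s\mathbf e_a)$. When all reports are multiples of $\mathbf e_a$, so is the outcome. For such reports the conclusion of Claim 1 therefore holds on the axis, by replacing identical reports one at a time.

The proof of Claim 3 now applies, with $r\mathbf e_a$ in the role of $[x,r]$. Use it in both directions on the reports $y\mathbf e_a$ and $y'\mathbf e_a$. It shows that $\psi(y-t)$ and $\psi(y'-t)$ have the same left derivative in $t$ whenever $t<\min(y,y')$. Hence $\psi$ has constant slope on $(0,\infty)$. Since $\varphi$ is even, $\psi(s)=w_a|s|$ for some $w_a>0$.

*Step 3: $\varphi$ is additive.* For $T>0$, let
$$Q(\mathbf f)=\varphi(T\mathbf e_a-\mathbf f)+\varphi(-T\mathbf e_a-\mathbf f)-2w_aT.$$
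By Steps 1 and 2, $Q$ is nonnegative and vanishes exactly on the segment $Z=\{t\mathbf e_a:|t|\le T\}$. The proof of Claim 1 applies to this $Q$ and $Z$, using $N$ copies of each of the reports $\pm T\mathbf e_a$. Its conclusion thus holds on $Z$ for arbitrary reports.

Use the proof of Claim 3 again, in both directions, on an arbitrary $\mathbf y\in\mathbb R^m$ and on $y_a\mathbf e_a$. It shows that $\varphi(\mathbf y-t\mathbf e_a)-w_a|y_a-t|$ is constant for $|t|<T$, and hence for all $t$. Comparing $t=0$ with $t=y_a$ gives
$$\varphi(\mathbf y)=\varphi(\mathbf y-y_a\mathbf e_a)+w_a|y_a|.$$
Applying this identity to each paper in turn yields $\varphi(\mathbf y)=\sum_aw_a|y_a|$. ∎
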